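# Almost-everywhere separations between language learning from examples and from queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Lange, and Zilles arranged eight types of Gold-style and query learning of recursively enumerable (r.e.) languages in a hierarchy. Each of their separations provides a class on which every learner of some type fails at least once. We determine which separations can be strengthened so that the class is infinite and every such learner fails on all but finitely many of its members.

For every ordered pair of the eight types, either this is possible, even with recursive languages, or every class of the first type is a union of two classes of the second. The partial order thereby becomes a chain of six levels. For uniformly r.e. classes the chain has four levels. For classes enumerable without repetitions, which include all infinite indexable classes, it has only one.

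In particular, we construct an infinite uniformly r.e. class of recursive languages that is learnable with restricted superset queries, whereas each recursive behaviorally correct learner with r.e. hypotheses identifies only finitely many of its members. This holds even if the learner receives negative data and may make a fixed number of errors. The example cannot be moved a level higher: every infinite uniformly r.e. class has an infinite subclass that is learnable with restricted superset queries.

*Key words:* Inductive inference, query learning, immune classes, generic sequences

## 1 Introduction

Models of learning differ in what the learner gets to see and in when it has to commit itself. In Gold's [8] model, it reads an infinite list of examples and may keep revising its hypothesis, provided that the hypotheses converge. In Angluin's [2] model, it questions a teacher and then has a single guess. Lange and Zilles [13] found that several variants of these two models have exactly the same power on indexable classes of recursive languages.

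Jain, Lange, and Zilles [10] extended the comparison to arbitrary classes of r.e. languages. There most of the equalities break down, and eight distinct inference types remain (Figure 1 below). Several of the new separations hold already for uniformly r.e. classes.

A separation only says that each learner of one type fails somewhere on a class of the other type. The learner may still succeed on a large part of that class. For instance, the class that defeats disjointness queries in [10, Theorem 1] contains infinitely many finite languages. The classes that defeat behaviorally correct learners in [10, Theorems 6, 7, and 11] contain the graphs of all constant functions. These subclasses are easy in all eight models.

We ask how far such separations can be improved. Call an infinite class *immune* to an inference type if each learner of that type learns only finitely many of its members. We show that one of the eight types contains a class immune to another exactly when it lies strictly further right in the chain

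$$
\mathit{DisQ}\;<\;\{\mathit{ConsvTxt},\mathit{LimTxt}\}\;<\;\mathit{BcTxt}\;<\;\{\mathit{SupQ},\mathit{LimTxt}[K]\}\;<\;\mathit{DisQ}_K\;<\;\mathit{SupQ}_K .
$$

In all other cases, two learners of the second type can always share the work of one learner of the first. Thus each of the two incomparabilities in [10] can be strengthened in exactly one direction.

The algorithmic structure of the target class decides how much of this chain survives. Its first three steps have uniformly r.e. witnesses consisting of recursive languages. The last two have no uniformly r.e. witnesses, because every uniformly r.e. class either has an infinite subclass in $\mathit{DisQ}$ or belongs to $\mathit{SupQ}$ as a whole. No step has a witness that can be effectively enumerated without repetitions.

For classes of recursive functions, Jain, Menzel, and Stephan [11] have studied questions of this form. They compare identification in the limit with finite identification and with learning under mind change bounds. A topological relative of our examples is due to Benham et al. [4, Theorem 5.4], who construct an infinite computable discrete space with no infinite computable effectively discrete subspace. Belanger et al. [3] separate Gold-style types by classes that are enumerated without repetitions. By Theorem 5 below, such classes are never immune to any of our eight types.

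## 2 Preliminaries

For recursion theory we refer to Soare [16]. Fix a finite alphabet $\Sigma\supseteq\{a,b\}$ and an effective list $w_0,w_1,\dots$ of $\Sigma^*$ without repetitions. The $i$-th r.e. language is $W_i$, its finite part enumerated in $s$ steps is $W_{i,s}$, and $W_i^A$ is the $i$-th language r.e. in the oracle $A$. We write $K$ for the halting problem and $A'$ for the jump of $A$. As in [10], target languages are r.e. and non-empty.

For binary strings, $\tau\succeq\rho$ means that $\tau$ extends $\rho$, not necessarily properly. For a language $L$, the binary string $L[m]$ records which of $w_0,\dots,w_{m-1}$ belong to $L$. We say that $L$ *extends* each of the strings $L[m]$. An arbitrary language $X$ is an *accumulation point* of a class $\mathcal C$ if each $X[m]$ is extended by some member of $\mathcal C$ other than $X$.

A class is *$A$-enumerable* if it equals $\{W_{f(n)}\mid n\in\mathbb N\}$ for a total $A$-recursive function $f$. It is *uniformly r.e.* if $f$ can be chosen recursive, and *one-one r.e.* if in addition the languages $W_{f(n)}$ are pairwise distinct. It is *indexable* if it has a listing with uniformly decidable membership. Every infinite indexable class is one-one r.e., since in such a listing the first occurrences of the languages form an r.e. set.

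### 2.1 Learning from examples

A *text* for $L$ is an infinite sequence of words with range $L$. An *inductive inference machine* (IIM) computes an index from each initial segment of a text. Unless stated otherwise, the index $i$ denotes $W_i$. An IIM learns $L$

- *in the limit* [8] if on every text for $L$ its outputs converge to an index for $L$;
- *conservatively* [1] if, moreover, on these texts it abandons an index only after seeing a word outside the language denoted;
- *behaviorally correctly* [6] if on every text for $L$ all but finitely many outputs denote $L$.

The classes all of whose members are learned by a single IIM form the types $\mathit{LimTxt}$, $\mathit{ConsvTxt}$, and $\mathit{BcTxt}$, respectively. For $\mathit{LimTxt}[A]$ the IIM may use the oracle $A$. By the usual delaying of computations, limit learners can be assumed total.

A finite sequence $\sigma$ is *stable* for an IIM $M$ on a language $X$ if $M(\sigma\sigma')=M(\sigma)$ for all finite sequences $\sigma'$ of words from $X$. Suppose that $M$ learns $L$ in the limit, with any oracle and any hypothesis space. Then the following hold, see Blum and Blum [5].

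- **(S1)** Some sequence of words from $L$ is stable on $L$.
- **(S2)** If a sequence $\sigma$ of words from $L$ is stable on some $X\supseteq L$, then $M(\sigma)$ denotes $L$.

### 2.2 Learning from queries

A query learner is an algorithm that submits indices to a teacher. Let $L$ be the target and $V$ the language denoted by a submitted index. A *restricted superset query* is answered 'yes' if $L\subseteq V$, and a *restricted disjointness query* is answered 'yes' if $L\cap V=\emptyset$. Otherwise the answer is 'no'. The algorithm learns $L$ if it halts with an index for $L$.

If queries and hypotheses refer to $(W_i)_{i\in\mathbb N}$, the resulting types are $\mathit{SupQ}$ and $\mathit{DisQ}$. If they refer to $(W_i^K)_{i\in\mathbb N}$, the types are $\mathit{SupQ}_K$ and $\mathit{DisQ}_K$. In [10] these carry the subscripts 'r.e.' and '$K$-r.e.'. We use three devices from [10,13].

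- **(Q1)** Membership of $w$ in the target is decided by a disjointness query for $\{w\}$, or by a superset query for $\Sigma^*\setminus\{w\}$.
- **(Q2)** A $\mathit{DisQ}$-learner can decide $K$. It queries the language that is $\Sigma^*$ if $k\in K$ and empty otherwise.
- **(Q3)** On an infinite target, a $\mathit{SupQ}$-learner can decide $K'$, and a $\mathit{SupQ}_K$-learner can decide $K''$. Indeed, $\{w_j\mid j<\operatorname{card}(W_e^A)\}$ contains the target iff $W_e^A$ is infinite, and the latter problem is Turing equivalent to $A''$.

$$
\begin{matrix}\mathit{ConsvTxt}\\ \mathit{DisQ}\end{matrix}
\;\subset\;\mathit{LimTxt}\;\subset\;
\begin{matrix}\mathit{BcTxt}\\ \mathit{SupQ}\end{matrix}
\;\subset\;\mathit{LimTxt}[K]\;\subset\;\mathit{DisQ}_K\;\subset\;\mathit{SupQ}_K
$$

*Fig. 1. The hierarchy of [10] for arbitrary classes of r.e. languages. All inclusions are proper, and types in the same column are incomparable.*

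The class of all non-empty finite languages belongs to all eight types. A conservative learner conjectures the words seen so far. A $\mathit{DisQ}$-learner finds an $n$ such that $\{w_j\mid j>n\}$ is disjoint from the target, and then uses (Q1).

For a type $\mathbf J$, a class is **$\mathbf J$-immune** if it is infinite and has no infinite subclass in $\mathbf J$. The subclasses need not be enumerable in any sense. So an infinite class is $\mathbf J$-immune iff each $\mathbf J$-learner learns only finitely many of its members.

## 3 Classes with infinite learnable subclasses

We begin with the obstacles to immunity. The first is that some separations depend on mixing finite and infinite languages. Part (1) of the following lemma is known from results on set-driven learning [12,15]; we give a direct proof. Part (2) adapts the search in [10, Theorem 3].

**Lemma 1** *Let $\mathcal C$ consist of infinite languages.*

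1. *If $\mathcal C\in\mathit{LimTxt}$, then $\mathcal C\in\mathit{ConsvTxt}$.*
2. *If $\mathcal C\in\mathit{LimTxt}[K]$, then $\mathcal C\in\mathit{SupQ}$.*

*Proof.* Let $M$ be the given limit learner and $L\in\mathcal C$ the target.

*Part 1.* For a sequence $\sigma$, write $E_s=W_{M(\sigma),s}$. Say that $(X,s)$ *refutes* $\sigma$ if $M(\sigma\sigma')\ne M(\sigma)$ for some sequence $\sigma'$ of at most $s$ words from $X$. Let $H_\sigma$ be the union of those $E_s$ for which $(E_s,s)$ does not refute $\sigma$. This language is r.e. uniformly in $\sigma$.

The new learner holds a sequence $\sigma$ of words already seen and conjectures $H_\sigma$. Suppose it has read $n$ words, forming the set $F$. It drops $\sigma$ if there is an $s\le n$ such that $F\not\subseteq E_s$ and $(F\cup E_s,s)$ refutes $\sigma$. It then takes up the first sequence over $F$, in a fixed list of all sequences, that it has not held before.

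Such a change is justified. If $F\subseteq E_t$, then $t>s$ and $(E_t,t)$ refutes $\sigma$. Hence $F\not\subseteq H_\sigma$.

A sequence as in (S1) is never dropped, by (S2). If there were infinitely many changes, it would eventually be taken up. So the learner settles on some $\sigma$. Since $L$ is infinite, each condition $F\not\subseteq E_s$ eventually holds. Therefore $\sigma$ is stable on $L\cup W_{M(\sigma)}$, and $H_\sigma=W_{M(\sigma)}=L$.

*Part 2.* Search for a sequence $\sigma$ of words from $L$ such that $L\subseteq W_{M(\sigma)}$ and $\sigma$ is stable on $W_{M(\sigma)}$. The last condition is decidable in $K'$, so (Q1) and (Q3) make the search possible. By (S1) and (S2), it succeeds and $M(\sigma)$ is correct. □

The second obstacle is topological. Call $\mathcal C$ *$A$-discrete* if there is an $A$-r.e. set $R$ of pairs $(\eta,e)$ such that, for every $L\in\mathcal C$,

- $L$ extends $\eta$ for some $(\eta,e)\in R$, and
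- $W_e=L$ for every such pair.

**Lemma 2**

1. *Every $K$-discrete class is in $\mathit{DisQ}$.*
2. *Every $A'$-discrete class is in $\mathit{LimTxt}[A]$.*
3. *A class with only finitely many finite members is in $\mathit{SupQ}$ if it is $K'$-discrete, and in $\mathit{SupQ}_K$ if it is $K''$-discrete.*

*Proof.* For (1), enumerate $R$ using (Q2), use (Q1) to find a pair $(\eta,e)$ such that the target extends $\eta$, and return $e$.

For (3), first compare the target with each finite member of the class, by a superset query and (Q1). If it equals none of them, it is infinite. Then proceed as in (1), using (Q3).

For (2), write $(\eta,e)\in R$ as $\exists u\,\forall t\,S(\eta,e,u,t)$ with $S\le_T A$. After $n$ words forming the set $F$, inspect the first $n$ triples $(\eta,e,u)$. Test whether $F$ extends $\eta$ and $S(\eta,e,u,t)$ holds for all $t\le n$. Output the $e$ of the first triple that passes, or $0$ if none does. For each triple the test result converges. Some triple passes in the limit, and every such triple has a correct $e$. □

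The next lemma uses the familiar case distinction for extracting a discrete subspace from a Hausdorff space, cf. [4].

**Lemma 3** *Let $K\le_T A$ and let $\mathcal C$ be $A$-enumerable. If $\mathcal C$ has an $A$-recursive accumulation point, then it has an infinite $A$-discrete subclass. Otherwise $\mathcal C$ is $A'$-discrete.*

*Proof.* Let $L_n=W_{f(n)}$ enumerate $\mathcal C$. The map $(n,m)\mapsto L_n[m]$ is $A$-recursive.

Suppose $X$ is an $A$-recursive accumulation point. Let $\eta_m$ be $X[m+1]$ with its last bit flipped. These strings are pairwise incomparable, and infinitely many of them are extended by members of $\mathcal C$. For each such $m$, take the least $n$ with $L_n$ extending $\eta_m$, and put $(\eta_m,f(n))$ into $R$. Then $R$ is $A$-r.e., and the chosen languages form an infinite $A$-discrete subclass.

Otherwise no member of $\mathcal C$ is an accumulation point, as all members are $A$-recursive. Hence for each $n$ there is an $m$ with

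$$
\forall i\,\forall k\;\bigl(L_i[m]=L_n[m]\ \Rightarrow\ L_i[k]=L_n[k]\bigr).
$$

This condition is decidable in $A'$. Let $R$ consist of the corresponding pairs $(L_n[m],f(n))$. □

Consequently, an enumerable class that is almost everywhere hard for one query type is entirely learnable for a higher one.

**Theorem 4**

1. *Every uniformly r.e. class has an infinite subclass in $\mathit{DisQ}$ or belongs to $\mathit{SupQ}$. In particular, it is not $\mathit{SupQ}$-immune.*
2. *Every $K'$-enumerable class has an infinite subclass in $\mathit{SupQ}$ or belongs to $\mathit{SupQ}_K$. In particular, it is not $\mathit{SupQ}_K$-immune.*

*Proof.* If the class has infinitely many finite members, these form the required subclass. Otherwise apply Lemma 3 with $A=K$ or $A=K'$, respectively, and then Lemma 2. □

If the enumeration has no repetitions, immunity disappears altogether.

**Theorem 5** *Every one-one r.e. class, and thus every infinite indexable class, has an infinite subclass in $\mathit{DisQ}\cap\mathit{ConsvTxt}$.*

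*Proof.* It suffices to find an infinite $K$-discrete subclass. Such a subclass is in $\mathit{DisQ}\subseteq\mathit{LimTxt}$. By Lemma 1, either its finite or its infinite members then form an infinite class in $\mathit{ConsvTxt}$.

Let $L_n=W_{f(n)}$ be a one-one enumeration. Put

$$
x(L)=\sum_{w_j\in L}3^{-j},\qquad x_n=x(L_n),\qquad \lambda=\limsup_n x_n .
$$

The reals $x_n$ are uniformly recursively approximable from below. Choose a subsequence along which $x_n\to\lambda$ and $L_n$ converges bitwise, say to $X$. Then $x(X)=\lambda$. Since the $L_n$ are distinct, $X$ is an accumulation point.

*Case 1: There is an $n_0$ such that $x_n\le\lambda$ for all $n\ge n_0$.*

Then $\lambda=\sup_{n\ge n_0}x_n$ is recursively approximable from below, and hence is a $K$-recursive real. Given $X[j]$, the two possible values of the next bit place $\lambda$ in two intervals at distance $3^{-j}/2$. Thus $X\le_T K$, and Lemma 3 applies.

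*Case 2: $x_n>\lambda$ for infinitely many $n$.*

Put $(L_n[m],f(n))$ into $R$ whenever there are a number $k$ and a rational $q$ such that

- $x_i\le q$ for all $i\ge k$;
- $q<\sum\{3^{-j}\mid j<m,\ w_j\in L_n\}$;
- $L_i[m]\ne L_n[m]$ for all $i<k$ with $i\ne n$.

The first condition is $\Pi_1$ and the others are decidable in $K$, so $R$ is $K$-r.e. The conditions imply that $L_n$ is the only member of the class extending $L_n[m]$. If $x_n>\lambda$, they can be met: choose $q$ strictly between $\lambda$ and $x_n$, then $k$ large, then $m$ large. So $\{L_n\mid x_n>\lambda\}$ is an infinite $K$-discrete subclass. □

## 4 Immune classes of recursive languages

All but one of our examples come from a common scheme. We define a language $L_\rho$ for each binary string $\rho$, and select a sequence of strings that converges to a generic point.

An infinite binary sequence $G$ is *1-generic relative to $A$* if, for each $A$-r.e. set $T$ of strings, some prefix of $G$ either belongs to $T$ or has no extension in $T$. Such sequences are non-recursive, and there is one with $G\le_T A'$, see [16]. Call $(\rho_n)_{n\in\mathbb N}$ an *$A$-generic approximation* if $|\rho_n|=n$ and the $\rho_n$ converge bitwise to such a $G$. By the limit lemma, there is an $A$-recursive $A$-generic approximation for every $A$.

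Given a family $(L_\rho)$ and a learner $M$ of any type, call a set $T$ of strings a *trap* for $M$ if the following hold.

- **(T1)** For each $\tau\in T$, the learner $M$ learns at most one language in $\{L_\rho\mid\rho\succeq\tau\}$.
- **(T2)** For all but finitely many $\rho$, if $M$ learns $L_\rho$, then $\rho$ has an extension in $T$.

**Lemma 6** *If $M$ has an $A$-r.e. trap and $(\rho_n)$ is an $A$-generic approximation, then $M$ learns only finitely many languages in $\{L_{\rho_n}\mid n\in\mathbb N\}$.*

*Proof.* Take a prefix $\tau$ of the limit that belongs to the trap or has no extension in it. Almost all $\rho_n$ extend $\tau$. Apply (T1) in the first case and (T2) in the second. □

For $A=K$, one additional language makes the resulting class uniformly r.e.

**Lemma 7** *If $\mathcal C$ is $K$-enumerable, then $\mathcal C\cup\{\Sigma^*\}$ is uniformly r.e.*

*Proof.* Let $\mathcal C=\{W_{f(n)}\mid n\in\mathbb N\}$, where $f=\lim_s f_s$ is a recursive approximation. Let $V_{n,s}=W_{f_s(n)}$ if $f_t(n)=f_s(n)$ for all $t\ge s$, and $V_{n,s}=\Sigma^*$ otherwise. These languages are uniformly r.e. Together with $\Sigma^*$, they form the required class. □

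### 4.1 Results for learners with r.e. hypotheses

Our first example strengthens Theorems 1 and 11(1) of [10]. As there, the languages meet the learners' queries sparsely, in the manner of Post's simple set.

**Theorem 8** *There is a $\mathit{DisQ}$-immune, uniformly r.e. class of recursive languages in $\mathit{ConsvTxt}$.*

*Proof.* Identify $w_j$ with $j$. Divide the positive integers into consecutive blocks $B_1,B_2,\dots$ with $\operatorname{card}(B_k)=k$, and note that $\min B_{n+1}>n$. Let $P_\rho\subseteq\{1,\dots,|\rho|\}$ be the set of positions at which $\rho$ has a $1$. Let $N_0,N_1,\dots$ list all $\mathit{DisQ}$-learners.

For $|\rho|=n$, the enumeration of $L_\rho$ starts with $P_\rho\cup B_{n+1}$ and with pointers $k_e=n+1$ for $e<n$. At stage $s$, do the following for each $e<n$ in turn.

- Run $N_e$ for $s$ steps. Answer a query $j$ with 'yes' iff $W_{j,s}$ is disjoint from the part of $L_\rho$ enumerated so far.
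- If some query $j$ was answered 'yes' and there is a $y\in W_{j,s}\cap B_k$ with $k>k_e$, enumerate one such $y$ into $L_\rho$ and set $k_e=k$.

The language $L_\rho$ has three properties.

(a) *$L_\rho\cap[0,n]=P_\rho$, and $B_{n+1}$ is the last block contained in $L_\rho$.* Each later block receives at most one element for each $e<n$.

(b) *$L_\rho$ is recursive.* Each $e<n$ contributes its elements in increasing order, and hence contributes a recursive set.

(c) *If $e<n$ and $N_e$ halts on the target $L_\rho$, then every query answered 'yes' denotes a finite set.* The true run has finitely many queries, so from some stage on the simulation coincides with it. After that $e$ cannot act, since it would put into $L_\rho$ an element of a set disjoint from $L_\rho$. Thus $k_e$ reaches a final value, and no query answered 'yes' contains an element beyond $B_{k_e}$.

Let $(\rho_n)$ be a $K$-recursive $K$-generic approximation, and put

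$$
\mathcal C=\{L_{\rho_n}\mid n\in\mathbb N\}\cup\{\Sigma^*\}.
$$

This class is infinite by (a) and uniformly r.e. by Lemma 7.

*Part 1: $\mathcal C\in\mathit{ConsvTxt}$.* Let $F$ be the set of words seen. If $0\in F$, conjecture $\Sigma^*$. Otherwise, if $F$ contains no block, conjecture $\emptyset$. In the remaining case, let $B_{n+1}$ be the last block contained in $F$, and conjecture $L_\rho$, where $|\rho|=n$ and $P_\rho=F\cap[1,n]$. Use a fixed index for each conjecture.

By (a), this learner converges correctly on $\mathcal C$. It abandons $L_\rho$ only after seeing $0$, a later block, or an element of $[1,n]\setminus P_\rho$. In each case it has seen a word outside $L_\rho$. It never abandons $\Sigma^*$, and abandoning $\emptyset$ is always justified.

*Part 2: $\mathcal C$ is $\mathit{DisQ}$-immune.* Fix $e$. Let $T$ consist of all $\tau$ such that $N_e$ halts when its queries are answered truthfully for the finite set $P_\tau$, and every query answered 'yes' denotes a subset of $[0,|\tau|]$. This set is $K$-r.e.

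If $\tau\in T$, then every $L$ with $L\cap[0,|\tau|]=P_\tau$ produces the same answers as $P_\tau$, and hence the same hypothesis. By (a), this gives (T1).

Suppose that $|\rho|>e$ and $N_e$ learns $L_\rho$. By (c), there is an $m\ge|\rho|$ such that $[0,m]$ contains every set answered 'yes', as well as an element of $W_j\cap L_\rho$ for every query $j$ answered 'no'. The string $\tau$ of length $m$ with $P_\tau=L_\rho\cap[0,m]$ extends $\rho$ and belongs to $T$. This gives (T2), and Lemma 6 applies. □

For the next two examples we use chains of languages. Initial segments of the rationals have served as targets before, see Jain, Kinber, and Wiehagen [9]. Define the *value* $v(w)$ of a word as the sum of $2^{-i}$ over all positions $i\ge1$ at which $w$ has the letter $b$. The values are exactly the dyadic rationals in $[0,1)$. For $0<\alpha\le1$, let

$$
C_\alpha=\{w\in\Sigma^*\mid v(w)<\alpha\}.
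$$

These languages are infinite and pairwise distinct, and $C_1=\Sigma^*$. If $\alpha$ is a multiple of $2^{-n}$, then membership in $C_\alpha$ depends only on the first $n$ letters, so $C_\alpha$ is regular. For any other recursive real $\alpha$, membership can be decided by approximating $\alpha$.

For a binary string $\tau$, put

$$
l(\tau)=0.\tau,\qquad r(\tau)=l(\tau)+2^{-|\tau|},\qquad I_\tau=(l(\tau),r(\tau)].
$$

Suppose that $(\rho_n)$ is a generic approximation with limit $G$ and that $\alpha_n\in I_{\rho_n}$ are recursive reals. Then the $\alpha_n$ converge to the non-recursive real $0.G$. Hence $\{C_{\alpha_n}\mid n\in\mathbb N\}$ is infinite. This applies to all classes of this form below.

**Lemma 9** *Let $(\rho_n)$ be an $A'$-generic approximation. Whatever its hypothesis space, an $A$-recursive IIM learns only finitely many of the languages $C_{r(\rho_n)}$ in the limit.*

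*Proof.* Take $L_\rho=C_{r(\rho)}$. For an IIM $M$, let $T$ consist of all $\tau$ such that some sequence $\sigma$ of words of value at most $l(\tau)$ is stable on $C_{r(\tau)}$. This set is $A'$-r.e.

Let $\sigma$ witness $\tau\in T$, and let $\rho\succeq\tau$. The words of $\sigma$ lie in $L_\rho$, and $L_\rho\subseteq C_{r(\tau)}$. By (S2), $M$ can learn $L_\rho$ only if $M(\sigma)$ denotes it. This gives (T1).

If $M$ learns $L_\rho$, take $\sigma$ as in (S1). We have $r(\rho1^k)=r(\rho)$ and $l(\rho1^k)\to r(\rho)$, so $\sigma$ witnesses $\rho1^k\in T$ for large $k$. This gives (T2), and Lemma 6 applies. □

**Theorem 10** *There is a $\mathit{LimTxt}$-immune, uniformly r.e. class of regular languages in $\mathit{BcTxt}\cap\mathit{SupQ}$.*

*Proof.* Take a $K$-recursive $K$-generic approximation $(\rho_n)$, write $r_n=r(\rho_n)$, and let $\mathcal C=\{C_{r_n}\mid n\in\mathbb N\}\cup\{\Sigma^*\}$. By Lemmas 7 and 9, $\mathcal C$ is uniformly r.e. and $\mathit{LimTxt}$-immune. It is therefore $\mathit{DisQ}$-immune, and so belongs to $\mathit{SupQ}$ by Theorem 4.

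It remains to give a $\mathit{BcTxt}$-learner. Let $r_{n,s}\in(0,1]$ be a recursive array of rationals with $r_{n,s}=r_n$ for each $n$ and all large $s$. Let $V_{n,s}=C_{r_{n,s}}$ if $r_{n,t}=r_{n,s}$ for all $t\ge s$, and $V_{n,s}=\Sigma^*$ otherwise. After $m$ words with greatest value $p$, conjecture the r.e. language

$$
\bigcap\{V_{n,s}\mid n,s\le m,\ r_{n,s}>p\},
$$

where the empty intersection is $\Sigma^*$.

Let $C_\alpha\in\mathcal C$ be the target. Since $\lim r_n\ne\alpha$, there is a $\beta<\alpha$ with no $r_n$ in $(\beta,\alpha)$. Once $p>\beta$, every set in the intersection contains $C_\alpha$. This settles the case $\alpha=1$. If $\alpha<1$, then $C_\alpha$ itself occurs in the intersection for all large $m$. So almost all conjectures are correct. □

Against behaviorally correct learners, a generic choice of rational endpoints is thus not enough. We now let each endpoint diagonalize against finitely many learners. The procedure is a finite variant of the construction of a weakly 1-generic real that is approximable from below, cf. Nies [14]. The result strengthens Theorem 11(2,3) of [10].

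**Theorem 11** *There is a $\mathit{BcTxt}$-immune, uniformly r.e. class $\mathcal C\in\mathit{SupQ}$ of recursive languages that is linearly ordered by inclusion.*

*Moreover, for each partial recursive $M$ and each $c\in\mathbb N$, only finitely many $L\in\mathcal C$ satisfy the following condition:*

$(\ast)$ *for almost all $m$, the index $M(L[m])$ is defined and $W_{M(L[m])}$ differs from $L$ in at most $c$ words.*

*Proof.* Let $(M_e,c_e)_{e\in\mathbb N}$ effectively list all pairs $(M,c)$. Say that *$e$ learns $L$* if $(\ast)$ holds for $M_e$ and $c_e$. Let $U_{e,k}$ be the set of strings $\tau$ for which there is an $m\ge k$ such that

- none of $w_0,\dots,w_{m-1}$ has its value strictly between $l(\tau)$ and $r(\tau)$, so that $\eta=C_\alpha[m]$ is the same for all $\alpha\in I_\tau$;
- $M_e(\eta)$ is defined, and $W_{M_e(\eta)}$ contains more than $c_e$ words of value at least $r(\tau)$.

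These sets are uniformly r.e. Say that $\alpha$ *meets* $U_{e,k}$ if $\alpha\in I_\tau$ for some $\tau\in U_{e,k}$. If $\alpha$ meets $U_{e,k}$ for infinitely many $k$, then $e$ does not learn $C_\alpha$.

*Claim 1. If $e$ learns $C_\alpha$ and $\alpha\in I_\pi$, then $\pi$ has an extension in $U_{e,k}$ for every $k$.*

*Proof of Claim 1.* Choose $m\ge k$ such that $W=W_{M_e(C_\alpha[m])}$ differs from $C_\alpha$ in at most $c_e$ words. Choose $\beta\in(l(\pi),\alpha)$ such that none of $w_0,\dots,w_{m-1}$ has its value in $[\beta,\alpha)$. Finally, choose $\tau$ with $I_\tau\subseteq(\beta,\alpha)$.

Then $\tau\succeq\pi$, and the first condition above holds with $\eta=C_\alpha[m]$. Infinitely many words have their values in $[r(\tau),\alpha)$, and all but at most $c_e$ of them lie in $W$. Hence $\tau\in U_{e,k}$. This proves Claim 1.

Call $e$ *dense above $\pi$* if, for every $k$, every extension of $\pi$ has an extension in $U_{e,k}$.

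*Claim 2. There are recursive reals $\alpha_\rho\in I_\rho$ such that the languages $C_{\alpha_\rho}$ are r.e. uniformly in $\rho$, and no $e<|\rho|$ that is dense above $\rho$ learns $C_{\alpha_\rho}$.*

*Proof of Claim 2.* The following procedure $\mathrm{Raise}(\pi,Q)$ takes a string $\pi$ and a finite list $Q$ of pairs $(e,k)$, and announces rational numbers.

- *Step 1.* If $Q$ is empty, announce $r(\pi)$ and stop. Otherwise let $(e,k)$ be the head of $Q$, let $Q^-$ be the rest, and announce $l(\pi)$.
- *Step 2.* Run $\mathrm{Raise}(\pi0,Q^-)$. In parallel, and even after that call has stopped, search for a $\pi'\succeq\pi1$ in $U_{e,k}$.
- *Step 3.* If $\pi'$ is found, abort the call from Step 2 with all its subcalls. Continue as $\mathrm{Raise}(\pi',Q^+)$, where $Q^+$ is $Q^-$ followed by $(e,k+1)$.

All strings that occur extend $\pi$, so all announced numbers lie in $[l(\pi),r(\pi)]$. Let $\alpha(\pi,Q)$ be their supremum. The numbers announced before Step 3 are at most $r(\pi0)=l(\pi1)$. For non-empty $Q$, it follows that

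$$
\alpha(\pi,Q)=\begin{cases}\alpha(\pi',Q^+)&\text{if the search finds }\pi',\\ \alpha(\pi0,Q^-)&\text{if the search never ends.}\end{cases}
$$

We prove the following by induction on the length of $Q$: the number $\alpha=\alpha(\pi,Q)$ is a recursive real in $I_\pi$, and for every $e$ that occurs in $Q$ and is dense above $\pi$, it meets $U_{e,k}$ for infinitely many $k$. This is clear for empty $Q$. Otherwise let $(\pi_0,Q_0)=(\pi,Q),(\pi_1,Q_1),\dots$ be the successive arguments of the outermost call, as produced by Step 3.

*Case 1: The sequence is infinite.*

We have $\alpha\in[l(\pi_j),r(\pi_j)]$ and $l(\pi_j)<l(\pi_{j+1})$ for all $j$. So $\alpha\in I_{\pi_j}$ for all $j$. The $\pi_j$ form a recursive sequence of strings of increasing length, so $\alpha$ is recursive. Each $e$ in the list reaches its head infinitely often, with unbounded $k$. Each time, the next string $\pi_j$ belongs to $U_{e,k}$.

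*Case 2: The sequence ends with $(\pi_j,Q_j)$.*

Let $(e',k')$ be the head of $Q_j$. Then $\pi_j1$ has no extension in $U_{e',k'}$, so $e'$ is not dense above $\pi$. Every $e$ that occurs in $Q$ and is dense above $\pi$ therefore occurs in the shorter list $Q_j^-$, and it is dense above $\pi_j0$. Since $\alpha=\alpha(\pi_j0,Q_j^-)$, the induction hypothesis applies.

Now let $\alpha_\rho=\alpha(\rho,Q)$, where $Q$ lists the pairs $(e,0)$ with $e<|\rho|$. To enumerate $C_{\alpha_\rho}$, list each word whose value is smaller than some announced number. This proves Claim 2.

Put $L_\rho=C_{\alpha_\rho}$. For fixed $e$, consider the $K$-r.e. set

$$
T=\{\tau\mid\text{for some }k,\ \tau\text{ has no extension in }U_{e,k}\}.
$$

Claim 1 gives (T1). If $\rho$ has no extension in $T$, then $e$ is dense above $\rho$, so Claim 2 gives (T2).

Take a $K$-recursive $K$-generic approximation $(\rho_n)$, and let $\mathcal C=\{L_{\rho_n}\mid n\in\mathbb N\}\cup\{\Sigma^*\}$. This is an infinite chain of recursive languages. By Lemmas 6 and 7, it is uniformly r.e. and each $e$ learns only finitely many of its members.

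Given a $\mathit{BcTxt}$-learner, feed it the words marked in $L[m]$, in order. The resulting $M$ satisfies $(\ast)$ with $c=0$ for every infinite $L$ that the given learner learns. So $\mathcal C$ is $\mathit{BcTxt}$-immune. It is then also $\mathit{DisQ}$-immune, and Theorem 4 yields $\mathcal C\in\mathit{SupQ}$. □

### 4.2 Results for learners with K-r.e. hypotheses

By Theorem 4, the remaining examples cannot be uniformly r.e. Their members can nevertheless be regular. The first one runs several diagonalizations in the style of [10, Theorem 8] inside each language.

**Theorem 12** *There is a $\mathit{LimTxt}[K]$-immune class of regular languages in $\mathit{DisQ}_K$.*

*Proof.* Let $h_0,h_1,\dots$ be the standard list of partial $K'$-recursive functions, and let $\langle\cdot,\cdot\rangle$ be a recursive pairing bijection. There is a $\Pi_2$ predicate $S$ such that

$$
h_e(n)=i\iff\exists y\ S(e,n,\langle i,y\rangle).
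$$

Let $L_n$ consist of $a^nb$ and of those words $u=a^nba^eba^x$, with $e<n$ and $x=\langle i,y\rangle$, for which

- $S(e,n,x')$ fails for all $x'<x$, and
- $S(e,n,x)$ fails or $u\notin W_i$.

This is a $\Sigma_2$ condition, so the $L_n$ are uniformly $K$-r.e. For fixed $n$ and $e<n$, either all $x$ or only finitely many $x$ qualify. Hence $L_n$ is regular. The $L_n$ are distinct, and a $\mathit{DisQ}_K$-learner can find $n$ by testing the words $a^nb$. It then returns a $K$-r.e. index for $L_n$.

Suppose that $e<n$ and $h_e(n)=i$. The least $x$ with $S(e,n,x)$ has the form $\langle i,y\rangle$. The corresponding word $u$ belongs to $L_n$ iff it does not belong to $W_i$. Thus $L_n\ne W_i$.

Now let $M$ be a $K$-recursive IIM. With oracle $K$, a text for $L_n$ can be generated uniformly in $n$. Let $h(n)$ be the limit of $M$ on this text, if the limit exists. The graph of $h$ is $\Sigma_2$ in $K$, so $h=h_e$ for some $e$. Consequently $M$ learns no $L_n$ with $n>e$. □

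Lemma 9 places no restriction on the hypothesis space. It therefore also strengthens Theorem 9 of [10].

**Theorem 13**

1. *There is a $\mathit{DisQ}_K$-immune, $K'$-enumerable class of regular languages in $\mathit{SupQ}_K$.*
2. *There is a $\mathit{SupQ}_K$-immune, $K''$-enumerable class of regular languages.*

*Proof. Part 1.* Take a $K'$-recursive $K'$-generic approximation $(\rho_n)$, and let $\mathcal C=\{C_{r(\rho_n)}\mid n\in\mathbb N\}$.

A $\mathit{DisQ}_K$-learner $N$ yields a $K$-recursive IIM with hypothesis space $(W_i^K)_{i\in\mathbb N}$, as follows. After $m$ words forming the set $F$, run $N$ for $m$ steps. Answer a query $j$ with 'no' iff $F$ meets the part of $W_j^K$ enumerated in $m$ steps. Output the hypothesis of $N$, or $0$ if there is none.

If $N$ halts on the target, its finitely many queries are eventually all answered correctly. So the IIM learns every language that $N$ learns. By Lemma 9 with $A=K$, the class $\mathcal C$ is $\mathit{DisQ}_K$-immune. It thus has no infinite subclass in $\mathit{SupQ}$, and Theorem 4(2) yields $\mathcal C\in\mathit{SupQ}_K$.

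*Part 2.* Use a $K''$-recursive $K''$-generic approximation instead. A $K'$-recursive IIM simulates a $\mathit{SupQ}_K$-learner by answering a query $j$ with 'yes' iff $F\subseteq W_j^K$. Now apply Lemma 9 with $A=K'$. □

## 5 Discussion

The obstacles of Section 3 and the examples of Section 4 together decide every pair of types in Figure 1. To state this, assign levels as in Figure 2.

| Level | Types | Immune class in every type of higher level | Can such a class be uniformly r.e.? |
|---|---|---|---|
| 5 | $\mathit{SupQ}_K$ | – | – |
| 4 | $\mathit{DisQ}_K$ | Theorem 13(1) | no |
| 3 | $\mathit{SupQ}$, $\mathit{LimTxt}[K]$ | Theorem 12 | no |
| 2 | $\mathit{BcTxt}$ | Theorem 11 | yes |
| 1 | $\mathit{ConsvTxt}$, $\mathit{LimTxt}$ | Theorem 10 | yes |
| 0 | $\mathit{DisQ}$ | Theorem 8 | yes |

*Fig. 2. The eight types ordered by almost-everywhere separation. The class cited in a row is immune to the types in that row.*

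**Theorem 14** *Let $\mathbf I$ and $\mathbf J$ be among the eight types, with levels $i$ and $j$.*

1. *If $i>j$, then $\mathbf I$ contains a $\mathbf J$-immune class of recursive languages. If $i\le j$, then every class in $\mathbf I$ is a union of two classes in $\mathbf J$, and so is not $\mathbf J$-immune.*
2. *$\mathbf I$ contains a uniformly r.e. $\mathbf J$-immune class iff $i>j$ and $j\le2$. In that case the class can be chosen to consist of recursive languages.*
3. *No one-one r.e. class and no indexable class is $\mathbf J$-immune.*

*Proof.* For $i>j$, take the class cited in row $j$ of Figure 2 and use the inclusions of Figure 1.

For $i\le j$, Figure 1 gives $\mathbf I\subseteq\mathbf J$ unless $\mathbf J$ is $\mathit{ConsvTxt}$ or $\mathit{SupQ}$. In these two cases, $\mathbf I$ is contained in $\mathit{LimTxt}$ or $\mathit{LimTxt}[K]$, respectively. Split the class into its finite and its infinite members, and apply Lemma 1. This proves (1).

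The classes in rows 0, 1, and 2 are uniformly r.e. Every type of level at least 3 contains $\mathit{SupQ}$. So (2) follows from (1) and Theorem 4(1). Statement (3) follows from Theorem 5. □

In particular, a limit learner with oracle $K$ can always learn infinitely many members of a given infinite uniformly r.e. class. Among the oracles below $K$, the same methods show exactly how much is needed.

**Theorem 15** *Let $A\le_T K$. Every infinite uniformly r.e. class has an infinite subclass in $\mathit{LimTxt}[A]$ iff $K'\le_T A'$.*

*Proof.* By Lemma 3, every infinite uniformly r.e. class has an infinite $K'$-discrete subclass. If $K'\le_T A'$, this subclass is in $\mathit{LimTxt}[A]$ by Lemma 2.

Otherwise $A'<_T K'$. Also $K'$ is r.e. in $A'$, because $K\le_T A'$. Every non-recursive r.e. set computes a 1-generic sequence, see [16]. Relativized to $A'$, this yields a $G\le_T K'$ that is 1-generic relative to $A'$. By the limit lemma, there is a $K$-recursive $A'$-generic approximation $(\rho_n)$. By Lemmas 7 and 9, the class $\{C_{r(\rho_n)}\mid n\in\mathbb N\}\cup\{\Sigma^*\}$ is uniformly r.e. and $\mathit{LimTxt}[A]$-immune. □

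The fixed error bound in Theorem 11 cannot be replaced by 'finitely many errors'. This follows from an idea of Harrington, see [7]. Let $M$ be a $\mathit{LimTxt}[K]$-learner, and let $K_j$ be the part of $K$ enumerated in $j$ steps. On input $\sigma$, a recursive learner can output an index for the set of all $w_j$ such that $M$, using the oracle $K_j$, halts on $\sigma$ within $j$ steps with an index whose language contains $w_j$. This set is a finite variant of the true hypothesis of $M$ on $\sigma$. Hence every infinite uniformly r.e. class has an infinite subclass on whose texts some recursive learner almost always conjectures a finite variant of the target.

Finally, Jain, Lange, and Zilles [10] ask whether a uniformly r.e. class separates $\mathit{SupQ}_K$ from $\mathit{DisQ}_K$. We do not address the existence of such a class here. Theorem 4 does show that it cannot give an almost-everywhere separation: every uniformly r.e. class outside $\mathit{DisQ}_K$ has an infinite subclass that is already in $\mathit{DisQ}$.
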